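# One Measurement Policy for Every Deadline: Nearly Optimal Handover Reliability in Extreme Mobility

Claude

*Autonomous unpublished manuscript*

## Abstract

A fast-moving user must measure neighboring cells one at a time and hand over before its serving signal fades. It knows neither how many measurements it will get nor how strong a target it will need, and the best cells to measure depend on both. This paper shows that this ignorance costs very little. For $K$ independent cells, we give one adaptive measurement order, *Guarded Sweep*, that competes at every deadline $k$ and threshold $x$ with the best policy designed for that pair.

Suppose each cell takes its extreme values with at least constant probability. Then the chance of missing $x$ after $k+O(\log^4K)$ measurements is at most $1+1/K$ times the optimum for $k$ measurements. Every policy needs $\Omega(\log^2K)$ extra measurements, and fixed lists need $\Omega(k)$. For arbitrary distributions, $O(\ell^3)$ extra measurements match the optimum up to a factor $e^{O(\ell^4)}$ and an additive $\delta$, where $\ell\approx\log\log(1/\delta)$. We also obtain handover policies for unknown distributions and an arbitrarily decaying serving signal, with learning cost $O(K\log^3(KT))$ over $T$ users.

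## 1 Introduction

On a high-speed train, a phone has time to measure only some of its neighboring cells before it loses its serving cell. Li et al. (2020) identified the order of these measurements as a central reliability question, and proposed opportunistic Thompson sampling to choose it. Their analysis covers a user who measures a single cell. They left the general "what sequence" problem open because the serving signal is unknown and non-stationary.

This obstacle remains even when the cell distributions are known. The decay of the serving signal determines when the user must stop. It also determines which targets are good enough, since a target is worth taking once it is safer than the serving cell. An order must therefore work for all deadlines and all thresholds at once. Because failures are rare, it must also be accurate relative to the *failure* probability.

We prove that such an order exists.

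1. **A polylogarithmic head start suffices.** Guarded Sweep nearly matches the optimal outage probability at every deadline and threshold, using polylogarithmically many extra measurements (Theorem 5.1 and Corollary 5.2). This is our main result.
2. **A polylogarithmic head start is necessary.** The lower bound holds even for randomized policies that know the deadline (Theorem 5.4).
3. **The distributions can be learned.** We bound the number of failed handovers against a fully adaptive benchmark that knows the distributions and each user's future serving signal (Theorem 5.5).

The closest earlier result, by Wang, Gupta and Williams (2022), needs the deadline in advance and *multiplies* the number of measurements by an unbounded factor. To our knowledge, no guarantee with an additive overhead was known, even for a known deadline.

## 2 Measurement Orders Today

Current networks scan a list of neighboring cells and hand over once a target beats the serving cell. The oracle of Li et al. also uses a list, sorted by average failure rate. Cascading bandit methods learn such lists from data.

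**Is a fixed list reliable at every threshold?** It is not. Suppose that cells of type A have strength 1 with probability $1-e^{-2}$, and cells of type B have strength 2 with probability $1-e^{-1}$. Otherwise their strength is 0. With $k$ measurements, the smallest probabilities of missing thresholds 1 and 2 are $e^{-2k}$ and $e^{-k}$.

A list with $a$ cells of type A among its first $n$ entries misses them with probabilities $e^{-(n+a)}$ and $e^{-(n-a)}$. The two ratios to the optimum multiply to $e^{3k-2n}$. Keeping both bounded requires $n\ge 3k/2-O(1)$.

**Challenge: how high to aim.** An adaptive policy can measure the cell most likely to beat the best one seen so far. It may then spend its measurements on many small improvements. It can instead aim well above the current best, but then it neglects the thresholds in between. Balancing these two losses at a single scale gives an overhead of roughly $\sqrt k$. We reach a polylogarithmic overhead by arranging for earlier measurements to compensate for the small improvements.

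## 3 Problem Formulation

There are $K\ge2$ target cells with independent real signal strengths $X_1,\dots,X_K$. A measurement takes one slot and reveals one $X_i$. A policy chooses the next unmeasured cell from what it has seen. Let $V_n$ be the best strength among the first $n$ measurements, with $V_0=-\infty$ and $V_n=V_K$ for $n>K$.

| Notation | Definition |
|---|---|
| $F_i(x)$ | $\mathbb P(X_i<x)$ |
| $h_i(x)$ | $-\ln F_i(x)$ |
| $q_x(k)$ | product of the $k$ smallest values among $F_1(x),\dots,F_K(x)$ |
| $\delta$ | a probability in $(0,1/2]$ that we regard as negligible |
| $\ell$, $H$ | $\ell=\max\{2,\lceil\log_2\ln(1/\delta)\rceil\}$ and $H=2^\ell$, so $e^{-H}\le\delta$ |

### 3.1 What Sequence Should Be Measured?

No policy with $k$ measurements has outage probability $\mathbb P(V_k<x)$ below $q_x(k)$ (see also Wang, Gupta and Williams 2022, Lemma 3.1). Indeed, if $q_x(k)>0$, condition every cell on $X_i<x$. The original law gives each resulting transcript at least $q_x(k)$ times its conditioned probability.

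Measuring the $k$ best cells for threshold $x$ attains this bound. Our **objective** is one policy with

$$\mathbb P\big(V_{D(k)}<x\big)\le\Gamma\,q_x(k)+\delta\qquad\text{for all }x\in\mathbb R,\ 1\le k\le K,\tag{1}$$

where the factor $\Gamma\ge1$ and the *head start* $D(k)-k$ are small.

### 3.2 When Does a Handover Fail?

Users $t=1,\dots,T$ draw their target strengths independently from the same unknown distributions. We assume $T\ge2$ and, for this part only, a known upper bound $x_{\max}$ on the strengths.

After $n$ slots, user $t$ observes the serving strength $Y_{t,n}$. The path $(Y_{t,n})_{n\ge0}$ is nonincreasing. An adversary chooses it after seeing the earlier users, but without seeing user $t$'s target strengths. A handover after $n\ge 1$ measurements fails with probability

$$1-\big(1-\varphi(Y_{t,n})\big)\big(1-\psi(V_n)\big).\tag{2}$$

The known failure curves $\varphi,\psi:\mathbb R\to[0,1]$ are nonincreasing, and $\psi$ is right-continuous. We assume $\varphi(Y_{t,n+1})\le\kappa\,\varphi(Y_{t,n})$ for some $\kappa\ge1$. The regularity assumption $|Y_{t,n+1}-Y_{t,n}|<c$ of Li et al. gives this with $\kappa=\sup_y\varphi(y-c)/\varphi(y)$, when that supremum is finite.

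The benchmark knows the distributions and the whole serving path. It chooses its order and stopping time adaptively. If it stops after $k$ measurements, its serving strength is $Y_{t,D(k)}$. We write $\mathrm{OPT}_t(D)$ for its smallest failure probability.

For $D(k)=k+d$, this is a clairvoyant user who starts $d$ slots after ours. Under the regularity assumption, raising our trigger threshold by $cd$ provides that head start.

## 4 Algorithms

For a *price* $p>0$, define the quantile index

$$\xi_i(p)=\max\{y:F_i(y)\le e^{-p}\},$$

and set $\xi_i(0)=+\infty$. The maximum exists because $F_i$ is left-continuous. The index is nonincreasing in $p$, and

$$\mathbb P\big(X_i<\xi_i(p)\big)\le e^{-p},\qquad \xi_i(p)\ge x\iff h_i(x)\ge p.\tag{3}$$

A measurement at price $p$ is a *miss* if $X_i<\xi_i(p)$ and a *hit* otherwise. Below, $V$ is the current best strength, and ties are broken by cell number.

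```
Algorithm 1: Scan(B, p, b)
  while this call has had fewer than b misses
        and some unmeasured i in B has ξ_i(p) > V:
      measure the unmeasured cell of B with the largest ξ_i(p)
```

A hit raises $V$ to at least every remaining index in $B$, so it ends the scan. A scan therefore has at most one hit and at most $b$ measurements. It is *full* if it has $b$ misses. Otherwise it *clears* $B$: from then on, each cell of $B$ is already measured or has $\xi_i(p)\le V$.

### 4.1 What Sequence: Guarded Sweep

The simplest use of Scan lowers the price step by step. For $\varepsilon\in(0,1]$, **Plain Sweep** calls $\mathrm{Scan}([K],He^{-s\varepsilon/5},\infty)$ for $s=0,1,\dots$, through the first price that is at most $1/K$. It then measures the remaining cells.

Guarded Sweep uses a grid of relative spacing about $1/H$ and arranges it in trees. For $P=H/2,H/4,\dots$, take $[P,2P)$ as a root and bisect it $\ell$ times. A node $[p,p+\gamma)$ has price $p$. We also regard $H$ as the price of an initial leaf.

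The *shortlist* $S(p)$ of a leaf consists of the $\min\{K,\lceil H/p\rceil\}$ cells with the largest $\xi_i(p)$. The *pool* of a node is the union of the shortlists of its leaves.

```
Algorithm 2: Guarded Sweep
  Scan(S(H), H, ∞)
  for P = H/2, H/4, ..., through the first P ≤ 1/K:
      Visit([P, 2P))
  measure the remaining cells

Visit([p, p+γ)):
  if the node is a leaf:  Scan(S(p), p, ∞);  return
  b ← ⌈10ℓ(p+ℓ)/γ⌉;  B ← the pool of the node
  while |B| ≥ b:
      B' ← the ⌊|B|/2⌋ cells of B with the smallest ξ_i(p−γ)
      if Scan(B', p, b) is full:  B ← B'   else:  B ← B \ B'
  Scan(B, p, b)
  Visit([p+γ/2, p+γ));  Visit([p, p+γ/2))
```

The binary search deliberately measures cells that look *poor* at the lower price $p-\gamma$. Section 5.1 explains why. The algorithm is deterministic and uses neither $k$ nor $x$. Given the quantiles, it runs in time polynomial in $K$ and $\log(1/\delta)$.

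### 4.2 When to Stop, and How to Learn

We hand over at the first $n\ge1$ with $\psi(V_n)\le\varphi(Y_{t,n})$, or when no cells remain. If $\varphi=\psi$ is strictly decreasing, this is the standard rule $V_n\ge Y_{t,n}$.

For unknown distributions, set $\delta=1/T$ and $L=\ln(2KT^3)$. Suppose earlier users have measured cell $i$ a total of $N$ times. Let $F_i^N(y)$ be the fraction of those samples below $y$. We run either sweep on the optimistic estimate

$$\widehat F_i(y)=\sin^2\!\Big(\big(\arcsin\sqrt{F_i^N(y)}-\sqrt{L/N}\,\big)^+\Big),\qquad y\le x_{\max}.$$

The remaining mass is placed at $x_{\max}$. If $N=0$, all the mass is placed there.

## 5 Reliability and Regret Analysis

Throughout, $C$ is a sufficiently large absolute constant.

### 5.1 Guarded Sweep

**Theorem 5.1.** *For any independent cells, Guarded Sweep satisfies the following for all $x\in\mathbb R$ and $1\le k\le K$.*

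*(a) For every integer $d\ge C\ell^3$,*
$$\mathbb P(V_{k+d}<x)\le e^{C\ell^4}q_x(k)+\delta.$$

*(b) Suppose each $\mathbb P(X_i\ge x)$ is either zero or at least $\rho\in(0,1]$. For every integer $d\ge C\ell^4/\rho$,*
$$\mathbb P(V_{k+d}<x)\le\big(1+e^{-\rho d/4}\big)q_x(k)+\delta.$$

By part (a), whenever some policy can reach outage probability $\delta$ with $k$ measurements, Guarded Sweep reaches $\delta^{1-o(1)}$ with $k+O((\log\log(1/\delta))^3)$. The $o(1)$ term, as $\delta\to0$, is uniform in $K$, $k$, $x$ and the distributions.

The proof is in Appendix A, and the idea is as follows. A miss at price $p$ contributes $p$ to the exponent of the outage probability. Suppose time runs out at price $\mu$. Every unmeasured cell then has $h_i(x)<\mu$, so it suffices for each measurement to contribute $\max\{h_i(x),\mu\}$. Hits can fall short of this, and a fine grid allows many hits.

Suppose a measurement in a child of $[p,p+\gamma)$ reaches $\xi_i(p-\gamma)$ but stays below $x$. The binary search ensures that the parent has already recorded $b$ misses on cells with $h_j(x)<p-\gamma$. Once $\mu\le p-\gamma$, each of those misses contributed at least $\gamma$ more than required. This surplus pays for the hits in both children. Only $O(\ell)$ nodes remain unpaid at any time.

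**Corollary 5.2.** *Fix $\rho\in(0,1/2]$. Suppose each cell takes its smallest and its largest value with probability at least $\rho$ each. For a suitable $\delta$ and $d=O_\rho(\log^4K)$, Guarded Sweep satisfies*
$$\mathbb P(V_{k+d}<x)\le(1+1/K)\,q_x(k)\qquad\text{for all }x\text{ and }k.$$

*Proof.* Take $\delta=\rho^K/(2K)$, so $\ell=O_\rho(\log K)$. If $q_x(k)>0$, then $q_x(k)\ge\rho^K$, and part (b) gives the claim. If $q_x(k)=0$, some cell has $h_i(x)=\infty$. By (3), the first cell measured has $F_i(x)\le e^{-H}<\rho$, and hence $F_i(x)=0$. ∎

### 5.2 Plain Sweep

If the head start may grow like $\varepsilon k$, a constant factor is possible for all distributions. The proof is in Appendix B.

**Theorem 5.3.** *Plain Sweep satisfies (1) with $\Gamma=e^{C/\varepsilon}$ and*
$$D(k)=\big\lceil(1+\varepsilon)k+C\varepsilon^{-1}\big(\ell+\ln(1/\varepsilon)\big)\big\rceil.$$

### 5.3 A Lower Bound

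**Theorem 5.4.** *There is $c_0>0$ such that the following holds for every large $n$. There is an instance with at most $n^2$ cells, each taking two values with probability at least $e^{-2}$ each. For every policy, even a randomized one that knows $n$, some threshold $x$ satisfies $q_x(n)\ge e^{-2n}$ and*
$$\mathbb P(V_n<x)\ge\exp\big(c_0\ln^2n-2d\big)\,q_x(n-d)\qquad\text{for all integers }0\le d<n.$$

Thus Corollary 5.2 needs $d=\Omega(\log^2K)$, even if $1+1/K$ is replaced by any polynomial in $K$. Taking $\delta=e^{-2n}$ shows that (1) with $D(k)=k+d$ needs $d+\ln\Gamma=\Omega(\ell^2)$.

The proof, in Appendix C, considers $\log n$ time scales. At scale $m$, a policy that aims high loses a factor $m^{\Omega(1)}$ at the current threshold. A policy that aims low creates $\Omega(m)$ distinct ways of missing a slightly higher one.

### 5.4 Unknown Distributions and Unknown Decay

**Theorem 5.5.** *Run the policy of Section 4.2 with either sweep. Let $(D,\Gamma)$ be a pair that Theorem 5.1 or 5.3 provides in (1) for that sweep and the true distributions. For every $\alpha\in(0,1]$,*
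$$\mathbb E[\text{failed handovers}]\le 2(1+\alpha)\kappa\Gamma\;\mathbb E\sum_{t=1}^T\mathrm{OPT}_t(D)+O\!\Big(\kappa+\frac{K\log^3(KT)}{\alpha}\Big).$$

The proof is in Appendix D. Suppose, for example, that each cell takes its largest value with probability at least $\rho$. A head start of $O((\log\log T)^4/\rho)$ then gives a ratio close to $2\kappa$ against the clairvoyant user. Without that assumption, Plain Sweep gives a ratio of $O_\varepsilon(\kappa)$. Neither bound depends on gaps between cells or on a statistical model of the serving signal.

## 6 Related Work

Li et al. (2020) posed the ordering problem studied here. Cascading bandits (Kveton et al. 2015) and their application to neighbor lists (Wang et al. 2020) compete with fixed lists. Section 2 shows that such lists can be exponentially far from the optimum at some threshold.

Goel, Guha and Munagala (2010) studied probing to minimize an expected minimum, and asked for good adaptive policies. For values in $\{0,\dots,m\}$, Wang, Gupta and Williams (2022) obtained a 4-approximation with the budget multiplied by $O(\log\log m)$. We take from this work the reduction to threshold problems and the logarithmic weights $h_i(x)$. Their binary search spends a whole budget on each threshold it tests.

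For unit costs, integrating Theorem 5.3 over thresholds gives a constant ratio, up to an additive $\delta$, with $(1+\varepsilon)k+O_\varepsilon(\log\log(m/\delta))$ probes and no knowledge of $k$. Theorem 5.1 removes the multiplier on $k$, with the ratios stated there. Their results also cover unequal costs, which ours do not.

Approximation schemes for ProbeMax (Fu, Li and Xu 2018; Segev and Singla 2021) and approximations for Pandora's problem with deadlines (Qin et al. 2026) maximize an expected reward under known constraints. They do not control small failure probabilities in relative terms. Quantile indices appear in extreme bandits (Bhatt, Li and Samorodnitsky 2021). Our view of a quantile level as a price is inspired by posted-price search (Kleinberg and Leighton 2003).

Agarwal, Ghuge and Nagarajan (2024), Hu and Ghuge (2026), and Zhuo and Nagarajan (2026) reduce semi-bandit learning of a fixed stochastic problem to an offline algorithm. Our learning step follows the shading argument of Guo et al. (2021) and its Hellinger analysis by Hu and Ghuge. The new ingredient is an offline policy that works for every serving path. Our stopping analysis is the classical break-even argument from ski rental.

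## 7 Conclusion

One adaptive measurement order can be nearly optimal at every deadline and every threshold. The head start it needs is polylogarithmic, with an exponent between 2 and 4. This yields a guarantee for the general ordering problem under an unknown, non-stationary serving signal.

The exact exponent remains open. Our handover guarantee is a competitive bound against a delayed clairvoyant, and it does not determine the regret of opportunistic Thompson sampling itself. The results assume independent cells whose strengths stay fixed during one handover. They are asymptotic, and the constants are too large for today's neighbor lists.

## Appendix A: Proof of Theorem 5.1

In Appendices A and B, the distribution functions $F_i$ given to the algorithm need only satisfy

$$\mathbb P(X_i<y)\le F_i(y)\quad\text{for all }y.\tag{4}$$

The quantities $h_i$, $\xi_i$ and $q_x$ are computed from these $F_i$, and (3) still holds. Appendix D uses this extra generality.

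Fix $x$, $k$ and $n=k+d$. Write $h_i=h_i(x)$ and $q=q_x(k)$. If $n\ge K$, the outage probability is at most $q$. If some $h_i\ge H$, the first cell measured also has $h_i\ge H$, and the outage probability is at most $\delta$. We therefore assume $n<K$ and $h_i<H$ for all $i$.

We first prove three lemmas. The scans and measurements *of a node* exclude those made in its recursive calls.

**Lemma A.1.** *Let $\nu=[p,p+\gamma)$ be an internal node of the tree with root $[P,2P)$.*

*(i) Its pool has at most $2H^2/P$ cells, and it makes at most $3\ell$ scans.*

*(ii) If a child of $\nu$ measures cell $i$, then $\nu$ made a full scan in which every measured cell $j$ has $\xi_j(p-\gamma)\le\xi_i(p-\gamma)$.*

*Proof.* (i) The tree has $H$ leaves, and each shortlist has at most $2H/P$ cells. After $2\ell+1$ halvings, $|B|\le\lceil1/P\rceil<b$. So there are at most $2\ell+2\le3\ell$ scans.

(ii) The last scan of $\nu$ has $|B|<b$, so it clears $B$. Each cell of the pool therefore lies in a cleared set, or was dropped when a full scan replaced $B$ by $B'$.

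A child has price $p'\ge p$. It measures only previously unmeasured cells of this pool with $\xi_i(p)\ge\xi_i(p')>V$. Such a cell is not in a cleared set, so it was dropped after a full scan of some $B'$. The choice of $B'$ gives the inequality. ∎

Let $\mu_n$ be the right endpoint of the node that makes measurement $n$. If that measurement comes after the last tree, let $\mu_n$ be the lowest leaf price, which is at most $1/K$. Right endpoints never increase during the traversal. Also, $\mu_n$ is the price of a leaf whose scan has finished.

**Lemma A.2.** *Outside an event of probability at most $\delta$, $V_n<x$ implies that every cell with $h_i\ge\mu_n$ is among the first $n$ measured.*

*Proof.* Let $p^*$ be the largest leaf price $p$ for which at least $\lceil H/p\rceil$ cells have $h_i\ge p$. By (3), every cell of $S(p^*)$ has $h_i\ge p^*$. We exclude the event that all these cells have $X_i<x$. Its probability is at most $e^{-H}\le\delta$. If no such price exists, put $p^*=0$ and exclude nothing.

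When a leaf of price $p$ finishes with $V<x$, all cells of $S(p)$ with $h_i\ge p$ have been measured. Outside the excluded event, $V_n<x$ therefore forces $\mu_n>p^*$. Fewer than $\lceil H/\mu_n\rceil$ cells then have $h_i\ge\mu_n$. By (3) they all lie in $S(\mu_n)$, so they have all been measured. ∎

For a fixed leaf price $\mu>1/n$, let $E_\mu$ be the event that $V_n<x$, $\mu_n=\mu$, and every cell with $h_i\ge\mu$ is among the first $n$ measured.

**Lemma A.3.** *The event $E_\mu$ is empty unless $n\mu\le9H^2$. For an absolute constant $C_0$,*
$$\mathbb P(E_\mu)\le q\exp\big(C_0\ell^3(\mu+\ell)-d\mu\big).$$

*Proof.* On $E_\mu$, every node visited so far has right endpoint at least $\mu$, so its tree has $P\ge\mu/2$. Summing the pool sizes over these trees gives $n\le1+8H^2/\mu\le9H^2/\mu$.

**Step 1: weights with mean at most one.** Call a tree *near* if $\mu/2\le P\le H^2\mu$. There are at most $3\ell$ near trees.

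For a measurement of a non-root node in a near tree, set $\beta=p'-\gamma'$, where $[p',p'+\gamma')$ is the parent. For every other measurement, set $\beta=0$. A measurement is *deep* if $X_i\ge\xi_i(\beta)$. This cannot happen when $\beta=0$. A deep measurement is a hit, so each scan has at most one.

Put $a_i=\max\{h_i,\mu\}$. Define the *charge* of a measurement of cell $i$ by

$$\chi=(\mu-\beta)^++\frac{\mu}{H^2}+(\mu+2\ln H)\,\mathbf 1\{\text{deep}\},$$

and its weight by $w=\mathbf 1\{X_i<x\}e^{a_i-\chi}$.

Given the past, $w$ has mean at most one. If $h_i\ge\mu$, this follows from $\mathbb P(X_i<x)\le e^{-h_i}$. Otherwise $a_i=\mu$, and the probability of not being deep is at most $y=e^{-\min\{\beta,\mu\}}$. Hence

$$\mathbb E\Big[e^{\mu-(\mu+2\ln H)\mathbf 1\{\text{deep}\}}\Big]\le e^\mu y+\frac{1-y}{H^2}\le e^{(\mu-\beta)^+}+\frac{\mu}{H^2}\le e^{(\mu-\beta)^++\mu/H^2},$$

as required.

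For a measurement at price $p$, the second weight $w'=\mathbf 1\{\text{miss}\}e^p$ also has conditional mean at most one.

Label each scan of an internal node in a near tree by its node and its position among that node's scans. There are at most $9\ell^2H\le e^{3\ell}$ possible labels. For a fixed set $\Lambda$ of labels, let $M_\Lambda$ be the product of the weights of the first $n$ measurements, using $w'$ in scans with labels in $\Lambda$ and $w$ elsewhere.

The label is known before each measurement, so $\mathbb EM_\Lambda\le1$. Therefore

$$Z=\sum_\Lambda e^{-3\ell|\Lambda|}M_\Lambda\qquad\text{satisfies}\qquad\mathbb EZ\le\big(1+e^{-3\ell}\big)^{e^{3\ell}}\le e.$$

We now fix an outcome in $E_\mu$ and bound $Z$ from below.

**Step 2: full scans pay for deep measurements.** Consider an internal node $\nu=[p,p+\gamma)$ in a near tree with $p-\gamma\ge\mu$. Suppose a child of $\nu$ has made a deep measurement, of cell $i$. By Lemma A.1(ii), $\nu$ made a full scan whose $b$ cells all satisfy

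$$\xi_j(p-\gamma)\le\xi_i(p-\gamma)\le X_i<x.$$

By (3), $h_j<p-\gamma$. Thus $a_j\le p-\gamma$, and each of these cells has $w'\ge e^{a_j+\gamma}$.

Put one such scan in $\Lambda$ for every such $\nu$. Beyond the terms $a_j$, it contributes to $\ln M_\Lambda$ at least

$$b\gamma\ge10\ell(p+\ell)\ge6\ell(\mu+2\ln H)+3\ell.$$

The two children of $\nu$ make at most $6\ell$ deep measurements. So this surplus pays the last term of all their charges, as well as the factor $e^{-3\ell}$ for the chosen scan.

**Step 3: the other charges are small.** The terms $\mu/H^2$ sum to at most 9. Trees with $P>H^2\mu$ make at most $4/\mu$ measurements in total. Together with the initial leaf, their terms $(\mu-\beta)^+$ sum to at most $4+\mu$.

Every remaining unpaid charge belongs to a visited node of a near tree with $\beta<\mu$. We show that there are $O(\ell)$ such nodes. Roots and their children account for at most $9\ell$. Any other such node has a non-root parent $[p',p'+\gamma')$ with

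$$P/2\le p'-\gamma'<\mu\le p'+\gamma'\le2P.$$

This allows at most two values of $P$, and at most two parents at each depth of each tree. It accounts for at most $8\ell$ more nodes.

Let $[p,p+\gamma)$ be one of these nodes. Its deep measurements cost at most $3\ell(\mu+2\ln H)$. Since $p-3\gamma\le\beta<\mu\le p+\gamma$ and $\beta\ge0$, we have

$$\mu-\beta\le\min\{\mu,4\gamma\},\qquad p<\mu+3\gamma.$$

A leaf has $\gamma=P/H$ and makes at most $2H/P$ measurements, so its terms $\mu-\beta$ sum to at most 8. An internal node makes at most $3\ell b\le60\ell^2(p+\ell)/\gamma$ measurements. Its terms sum to at most

$$60\ell^2(p+\ell)\min\{\mu/\gamma,4\}\le60\ell^2(7\mu+4\ell).$$

All unpaid charges therefore total $O(\ell^3(\mu+\ell))$.

**Step 4: comparison with the optimum.** Let $A$ be the first $n$ cells measured. On $E_\mu$ it contains every cell with $h_i\ge\mu$. Since $\ln(1/q)$ is the sum of the $k$ largest $h_i$,

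$$\sum_{i\in A}a_i=n\mu+\sum_{i=1}^K(h_i-\mu)^+\ge d\mu+\ln(1/q).$$

Steps 2 and 3 now give $Z\ge q^{-1}\exp\big(d\mu-O(\ell^3(\mu+\ell))\big)$ on $E_\mu$. Markov's inequality completes the proof. ∎

We next prove Theorem 5.1. Let $\rho\ge1/n$ and $d\ge2C_0\ell^3$. Suppose $V_n<x$ and the event excluded in Lemma A.2 does not occur.

If $\mu_n\le\rho$, every cell with $h_i\ge\rho$ has $X_i<x$. Otherwise $E_\mu$ occurs for a leaf price $\mu\in(\rho,9H^2/n]$. There are $O(\ell H)$ such prices. Lemma A.3 then gives, for an absolute constant $C_1$,

$$\mathbb P(V_n<x)\le\prod_{i:\,h_i\ge\rho}F_i(x)+q\,e^{C_1\ell^4-\rho d/2}+\delta.\tag{5}$$

For (a), take $\rho=1/n$. The product is at most $qe^{k/n}\le eq$.

For (b), take the given $\rho$. The bound on $d$ implies $\rho\ge1/n$ and $C_1\ell^4\le\rho d/4$. Each $h_i$ is zero or at least $\rho$, so the product equals $q_x(K)\le q$. ∎

## Appendix B: Proof of Theorem 5.3

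Put $\eta=\varepsilon/5$, $p_s=He^{-\eta s}$ and $n=D(k)$. As in Appendix A, we may assume $n<K$ and $h_i<H$ for all $i$.

If measurement $n$ occurs in scan $s$, put $\mu=e^\eta p_s$. If it occurs after the last scan, let $\mu$ be the last price. When $V_n<x$, every cell with $h_i\ge\mu$ has been measured. Let $r$ be the number of these cells.

Fix an optimal set of $k$ cells for threshold $x$. If $V_n<x$ and either $\mu\le1/k$ or $r\ge k$, all its members with $h_i\ge1/k$ have $X_i<x$. This event has probability at most $eq$.

Now fix $s$ with $\mu>1/k$ and $r<k$, and let $\theta=p_{s+1}=e^{-2\eta}\mu$. We weight the measurements in scans $0,\dots,s$, up to time $n$.

A cell with $h_i\ge\mu$ has weight $\mathbf 1\{X_i<x\}e^{h_i}$. Any other cell, measured at price $p$, has weight $e^\theta$ on a miss and $1-\theta/p$ on a hit. Both weights have conditional mean at most one, since convexity gives

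$$e^{\theta-p}+(1-e^{-p})(1-\theta/p)\le1.$$

Each scan has at most one hit. The factors $1-\theta/p$ therefore multiply to at least

$$\prod_{j\ge1}(1-e^{-\eta j})=\exp\Big(-\sum_{j\ge1}\frac1{j(e^{\eta j}-1)}\Big)\ge e^{-\pi^2/(6\eta)}.$$

The number of hits is at most $s+1\le2+\eta^{-1}\ln(Hk)$. Using $\ln k\le\eta^2k+2\ln(1/\eta)$ and the definition of $D(k)$, we get

$$n-s-1\ge(1+4\eta)k\ge(e^{2\eta}+\eta)k.$$

Hence $\theta(n-s-1-r)\ge\mu(k-r)+\theta\eta k$. Also, $\ln(1/q)\le\sum_{h_i\ge\mu}h_i+\mu(k-r)$.

If $V_n<x$ and measurement $n$ occurs in scan $s$, the product of the weights is thus at least $q^{-1}e^{\theta\eta k-\pi^2/(6\eta)}$. By Markov's inequality, this event has probability at most $qe^{\pi^2/(6\eta)}/(\theta\eta k)$.

The relevant values of $\theta k$ exceed $e^{-2\eta}$ and form a geometric sequence with ratio $e^\eta$. Summing over $s$ gives $O(\eta^{-2})e^{\pi^2/(6\eta)}q$, which proves the theorem. ∎

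## Appendix C: Proof of Theorem 5.4

Let $R=\lfloor\log_2n\rfloor-1$. For $2\le s\le R$, put

$$m_s=2^s,\qquad\gamma_s=\frac{2\ln(m_s/2)}{5m_s}.$$

Then $\sum_sm_s\le n$ and $\sum_s\gamma_s<1$. The *types* are the numbers $2-\sum_{s\in I}\gamma_s$ for $I\subseteq\{2,\dots,R\}$. There are at most $n$ types, all in $[1,2]$.

For each type $u$, take $n$ cells with strength $1/u$ with probability $1-e^{-u}$, and strength 0 otherwise. Only types at most $u$ can reach $1/u$. Hence $q_{1/u}(k)=e^{-uk}$ for $k\le n$.

**Lemma C.1.** *Let $2\le s\le R+1$, $0\le t\le\sum_{r<s}m_r$, and $u=2-\sum_{r\in I_0}\gamma_r$ with $I_0\subseteq\{2,\dots,s-1\}$. A policy makes $n-t$ further measurements, whose maximum is $V'$. The unmeasured cells of type at most $u$ have their original independent laws. The other cells have arbitrary strengths below $1/u$, independent of the former. With $u_I=u-\sum_{r\in I}\gamma_r$,*

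$$\sum_{I\subseteq\{s,\dots,R\}}e^{u_In}\,\mathbb P(V'<1/u_I)\ \ge\ e^{ut}G_s,\qquad G_s=\prod_{r=s}^R(m_r/2)^{1/5}.$$

*Proof.* We use backward induction on $s$. For $s=R+1$, the claim follows from $\mathbb P(V'<1/u)\ge e^{-u(n-t)}$.

For $s\le R$, write $m=m_s$ and $\gamma=\gamma_s$, and note that $t\le m$. Condition on the policy's randomness and on the cells of type above $u$. Follow the next $m$ steps along the unique path on which every measured cell of type at most $u$ returns 0. Call a step *close* if its type lies in $(u-\gamma,u]$.

Suppose at most $m/2$ steps are close. Each close step stays on the path with probability at least $e^{-u}$, and each other step with probability at least $e^{-(u-\gamma)}$. So the path has probability at least $e^{-um+\gamma m/2}$. Apply the induction hypothesis at its end, with parameters $u$ and $t+m$. The terms with $s\notin I$ sum to at least $e^{ut+\gamma m/2}G_{s+1}=e^{ut}G_s$.

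Suppose instead that more than $m/2$ steps are close. For each close step $j$, consider the event that the run follows the path for $j-1$ steps and then sees a nonzero strength. These events are disjoint. Each has probability at least $e^{-u(j-1)}(1-e^{-1})\ge e^{-uj}$, and all strengths seen in these $j$ steps are below $1/(u-\gamma)$.

Apply the induction hypothesis after each event, with parameters $u-\gamma$ and $t+j$. Since $t+j\le2m$, the terms with $s\in I$ sum to at least

$$(m/2)\,e^{ut-2\gamma m}G_{s+1}=e^{ut}G_s.\qquad∎$$

Apply the lemma with $s=2$, $t=0$ and $u=2$. The sum has at most $n$ terms, and $G_2=2^{R(R-1)/10}$. For large $n$, some type $u$ therefore satisfies

$$\mathbb P(V_n<1/u)\ge e^{-un}G_2/n\ge e^{-un+c_0\ln^2n}.$$

Since $e^{-un}\ge e^{-2d}q_{1/u}(n-d)$, Theorem 5.4 follows. ∎

## Appendix D: Proof of Theorem 5.5

We first treat one user with a fixed serving path.

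**Lemma D.1.** *Suppose a measurement order, run under any law, satisfies (1) with $q_x(k)$ computed from the true distributions. With the stopping rule of Section 4.2, its failure probability under that law is at most $2\kappa(\Gamma\,\mathrm{OPT}_t(D)+\delta)$.*

*Proof.* Continue the order past the handover for the purpose of analysis. Write $\varphi_n=\varphi(Y_{t,n})$, $\psi_n=\psi(V_n)$ and $W=\min_{n\ge1}\max\{\varphi_n,\psi_n\}$. Let $\tau$ be the handover time. We claim that $\max\{\varphi_\tau,\psi_\tau\}\le\kappa W$.

If $\psi_\tau>\varphi_\tau$, then $\tau=K$ and $\psi_\tau\le\psi_n$ for all $n$. Otherwise the maximum is $\varphi_\tau$. For $n\ge\tau$ we have $\varphi_\tau\le\varphi_n$. For $1\le n<\tau$ we have $\varphi_\tau\le\kappa\varphi_{\tau-1}\le\kappa\psi_{\tau-1}\le\kappa\psi_n$. This proves the claim, so our loss (2) is at most $2\kappa W$.

Let $W^*$ be the loss of any benchmark policy. For $z\in[0,1)$, we show that

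$$\mathbb P(W>z)\le\Gamma\,\mathbb P(W^*>z)+\delta.$$

Let $k\in\{1,\dots,K\}$ be largest with $\varphi_{D(k)}\le z$. If there is no such $k$, or if $\psi>z$ everywhere, then $W^*>z$ surely. If $k$ exists and $\psi\le z$ everywhere, then $W\le z$ surely.

In the remaining case, $\{\psi\le z\}=[x,\infty)$ for some $x$. To have $W^*\le z$, the benchmark must reach $x$ within $k$ measurements. Thus $\mathbb P(W^*>z)\ge q_x(k)$. Meanwhile $W>z$ implies $V_{D(k)}<x$, so (1) gives the inequality. Integrating over $z$ proves the lemma. ∎

**Confidence bounds.** Write $\omega(u)=\arcsin\sqrt u$ and $a=\sqrt{L/N}$. By Jensen's inequality, the Bernoulli relative entropy satisfies

$$\mathrm{kl}(u,v)\ge-2\ln\cos\big(\omega(u)-\omega(v)\big)\ge\big(\omega(u)-\omega(v)\big)^2.$$

Represent the successive samples of cell $i$ as quantile transforms of independent uniform variables. Suppose $\omega(F_i^N(y))-\omega(F_i(y))>a$ for some $y$, with $F_i^N(y)=j/N$. Then at least $j$ of the first $N$ uniforms lie below $\sin^2(\omega(j/N)-a)$. By Chernoff's bound, this has probability at most $e^{-Na^2}=e^{-L}$. The opposite deviation is symmetric.

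Take a union bound over $i$, $N\le T$, $j$ and both signs. With probability at least $1-1/T$, all these deviations are at most $a$. Users whose current estimates violate the bound contribute at most one failure in expectation. For any other user, condition on the past and on the serving path.

**An auxiliary law.** Define $\widetilde F_i(y)=\sin^2\big((\omega(F_i(y))-2a)^+\big)$ for $y\le x_{\max}$, with the remaining mass at $x_{\max}$. For $N=0$, put all the mass there. Then

$$\widetilde F_i\le\widehat F_i\le F_i.$$

Suppose the sweep receives $\widehat F$ and the strengths are drawn from $\widetilde F$. Condition (4) holds, so Appendices A and B apply. Their bounds only grow when $\widehat F$ is replaced by $F$, including the product in (5). Thus (1) holds with the true $q_x(k)$, and Lemma D.1 bounds the failure probability under $\widetilde F$.

**Change of law.** Let $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Let $\Phi$ have density $\sin2\phi$ on $[0,\pi/2]$, so that $\sin^2\Phi$ is uniform. Consider the map that sends $\phi<\pi/2$ to the $F_i$-quantile of $\sin^2\phi$, and larger angles to $x_{\max}$. It sends $\Phi$ to the law $F_i$ and $\Phi+2a$ to the law $\widetilde F_i$.

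Put $g(\phi)=\sqrt{\sin2\phi}$ on $[0,\pi/2]$ and $g=0$ elsewhere. For $a\le1/10$, data processing gives

$$\mathrm{Hel}^2(F_i,\widetilde F_i)\le\int\big(g(\phi)-g(\phi-2a)\big)^2d\phi=O\big(a^2\ln(1/a)\big).$$

Indeed, the integrand is $O(a)$ within distance $4a$ of the endpoints, and elsewhere we use $(g')^2\le1/\sin2\phi$. Since $\mathrm{Hel}^2\le2$ always, we obtain $\mathrm{Hel}^2(F_i,\widetilde F_i)=O(L^2/(N+1))$ for all $0\le N\le T$.

We use the Hellinger chain rule (Foster et al. 2024, Lemma D.2). For two laws $P,Q$ of a finite sequence $(Z_j)$, it states that

$$\mathrm{Hel}^2(P,Q)\le7\,\mathbb E_P\sum_j\mathrm{Hel}^2\big(P(Z_j\in\cdot\mid Z_{<j}),\,Q(Z_j\in\cdot\mid Z_{<j})\big).$$

Apply it to the user's transcript under $F$ and under $\widetilde F$, padded with blanks after the handover. With $N_i$ the current number of samples of cell $i$,

$$\mathrm{Hel}^2(P,Q)\le O(L^2)\;\mathbb E_P\sum_{i\text{ measured}}\frac1{N_i+1}.$$

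The loss (2) is a function $\lambda\in[0,1]$ of the transcript. The triangle inequality in $L^2$ gives $\sqrt{\mathbb E_P\lambda}\le\sqrt{\mathbb E_Q\lambda}+\mathrm{Hel}(P,Q)$. Therefore

$$\mathbb E_P\lambda\le2(1+\alpha)\kappa\big(\Gamma\,\mathrm{OPT}_t(D)+1/T\big)+(1+1/\alpha)\,\mathrm{Hel}^2(P,Q).$$

Every measurement of cell $i$ increases $N_i$ by one. Over all users and cells, the terms $1/(N_i+1)$ thus sum to at most $K(1+\ln T)$. Summing the last inequality over $t$ proves Theorem 5.5. ∎
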